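\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\hb{\hat{\beta}}
\def\sign{\mathrm{sign}}
\def\tr{\mathrm{trace}}

\begin{document}

\begin{center}
{\Large\bf The exact convergence rate of OEM for the lasso\\ under Gaussian designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}\quad
The orthogonalizing EM (OEM) algorithm converges at least as fast for the lasso as for ordinary least squares when the regression matrix has full column rank. We determine its actual rate for Gaussian designs, tall or wide. The rate depends on the Gram matrix of the columns that the lasso selects, and we find the exact conditional distribution of this matrix for every sample size, dimension, coefficient vector and design covariance. It is a reweighted Wishart matrix plus a matrix of rank one. For independent predictors and proportional dimensions, the limiting rate then follows from a quadratic equation and has a phase transition. Selection can pull one eigenvalue below the Marchenko--Pastur edge, and this eigenvalue can be near zero while the edge is near one. With at least four times as many predictors as observations, OEM is asymptotically slower for the lasso than for least squares at every fixed tuning parameter. When the lasso selects $n$ variables from $n$ observations, the smallest eigenvalue behaves as that of a Wishart matrix with $n+2$ degrees of freedom.}

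\vspace{2mm}
\noindent KEY WORDS: Convergence rate; Iterative soft thresholding; Phase transition; Random matrix; Variable selection; Wishart distribution.

\section{INTRODUCTION}\label{sec:intro}

Let the data follow the linear model
\begin{equation}\label{lm}
y=X\beta+\varepsilon,
\end{equation}
with $n\geqslant2$ observations and $p\geqslant2$ predictors. For $\lambda>0$, the lasso estimator $\hb$ minimizes $\|y-X\theta\|^2+2\lambda\|\theta\|_1$ over $\theta\in\R^p$. Write $\gamma_1\geqslant\cdots\geqslant\gamma_p$ for the eigenvalues of $X'X$. The OEM algorithm of Xiong, Dai, and Qian (2011) appends rows to $X$ until its Gram matrix equals $dI_p$, where $d\geqslant\gamma_1$, and treats the new responses as missing. For the lasso this gives
\begin{equation}\label{oem}
\beta^{(m+1)}=\eta\big(\beta^{(m)}+X'(y-X\beta^{(m)})/d;\ \lambda/d\big),
\end{equation}
where $\eta(u;c)=\sign(u)(|u|-c)_+$ acts on each coordinate. The same iteration is known as iterative soft thresholding (Daubechies, Defrise, and De Mol 2004). Its rate of convergence is
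\begin{equation}\label{R}
R=\limsup_{m\to\infty}\frac{\|\beta^{(m+1)}-\hb\|}{\|\beta^{(m)}-\hb\|}.
\end{equation}

Xiong, Dai, and Qian (2011, Theorem 6) proved that $R\leqslant1-\gamma_p/d$. The right side is the rate for ordinary least squares (OLS) when $X$ has full column rank. They concluded that regularization speeds up OEM, and illustrated this with tall Gaussian designs. Their bound does not give the size of the gain, and it equals one when $p>n$. We ask what $R$ actually is for a Gaussian design, and whether the comparison with OLS survives for wide data.

Let $S$ be the support of $\hb$, let $k=|S|$, and call
$$G=X_S'X_S$$
the \emph{selected Gram matrix}. Its smallest eigenvalue is known to govern the local behavior of (\ref{oem}) (Liang, Fadili, and Peyr\'e 2014; Tao, Boley, and Zhang 2016). The difficulty is that $S$ depends on $X$. Arguments that are uniform over sparse vectors avoid this dependence, but they give only bounds and need strong sparsity (Agarwal, Negahban, and Wainwright 2012). Precise asymptotic theory describes the estimator, the residual and the model size (Bayati and Montanari 2012; Miolane and Montanari 2021; Celentano, Montanari, and Wei 2023), and uses only lower bounds on the relevant singular values. For smooth losses, Asgari, Montanari, and Saeed (2025) obtained the limiting spectral distribution of the Hessian at the minimizer by the Kac--Rice formula. A spectral distribution does not determine $R$, which depends on a single eigenvalue. In a different problem, Celentano (2024) bounded such an eigenvalue at a data-dependent point by Gaussian conditioning. We know of no earlier determination of the law of $G$ or of the limit of its smallest eigenvalue.

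Our main result is the exact law of $G$ given the lasso fit. It holds for any design covariance and needs no sparsity. For independent predictors it yields the limits of both extreme eigenvalues of $G$, and hence the limit of $R$. Treating $S$ as fixed would suggest the Marchenko--Pastur edge $(1-\sqrt{k/n})^2$ for the smallest eigenvalue. We show that this value is right when the coefficients have a symmetric log-concave distribution, and that it can be wrong by an arbitrarily large factor when they are sparse.

Two of our tools are borrowed. Changing variables through the optimality conditions of the lasso is the estimator augmentation of Zhou (2014), who used it with $X$ held fixed. We apply it jointly to $(X,y)$ and read off the law of $X$. The passage from a finite-rank perturbation to its outlying eigenvalues follows the theory of spiked random matrices (Baik, Ben Arous, and P\'ech\'e 2005; Benaych-Georges and Nadakuditi 2011).

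Section \ref{sec:rate} expresses $R$ through $G$. Section \ref{sec:law} derives the law of $G$, and Section \ref{sec:eig} finds its extreme eigenvalues. Section \ref{sec:lim} gives the limiting rate and its phase transition. Section \ref{sec:ols} compares the lasso with OLS, and Section \ref{sec:diss} discusses the scope of the results.

\section{THE RATE FOR A GIVEN DATA SET}\label{sec:rate}

Write $\mu_1(M)\leqslant\mu_2(M)\leqslant\cdots$ for the eigenvalues of a symmetric matrix $M$. Let $s=\sign(\hb_S)$ and $r=y-X\hb$. The lasso is characterized by
\begin{equation}\label{kkt}
X_S'r=\lambda s,\qquad \|X_{S^c}'r\|_\infty\leqslant\lambda .
\end{equation}
If $X$ has a Lebesgue density, then almost surely $\hb$ is unique and $X_S$ has full column rank (Tibshirani 2013). In that case $k\leqslant n$, $\hb_S=G^{-1}(X_S'y-\lambda s)$, and $\beta^{(m)}\to\hb$ (Xiong, Dai, and Qian 2011, Theorem 4).

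The local analyses cited above give $R\leqslant1-\mu_1(G)/d$. For equality we must show that the slowest direction is present in the error.

\begin{theorem}\label{th:rate}
Suppose that $(X,y)$ has a Lebesgue density, $\beta^{(0)}$ is nonrandom, and $d=\gamma_1$ or $d=\tr(X'X)$. Then almost surely on $\{k\geqslant1\}$,
$$R=1-\mu_1(G)/d.$$
\end{theorem}

\begin{proof}
For given $S$ and $s$, we have $r=(I-X_SG^{-1}X_S')y+\lambda X_SG^{-1}s$. Let $x_j$ be a column with $j\notin S$. If $k<n$, then $x_j'r$ is a nonconstant affine function of $y$ for almost every $X$. If $k=n$, it is a nonzero linear function of $x_j$. Hence the inequality in (\ref{kkt}) is almost surely strict. Since $\beta^{(m)}\to\hb$, the error $e^{(m)}=\beta^{(m)}-\hb$ is eventually supported on $S$ and satisfies
$$e_S^{(m+1)}=(I-G/d)e_S^{(m)}.$$
Almost surely $\mu=\mu_1(G)$ is simple and $0<\mu<d$. Let $v$ be a unit eigenvector for $\mu$, extended by zeros to $\R^p$. The eigenvalues of $I-G/d$ lie in $[0,1-\mu/d]$. It therefore suffices to show that, almost surely, $v'e^{(m)}\neq0$ for every $m$.

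Fix $m$, $S$, $s$ and the sign vectors $s_1,\ldots,s_m$ of the first $m$ iterates. There are countably many such choices. With $D_j=\mathrm{diag}(|s_j|)$, define
$$L_0=0,\qquad L_j=D_j\big\{(I-X'X/d)L_{j-1}+I/d\big\}.$$
When these choices occur, $\beta^{(m)}$ equals $L_mX'y$ plus a term free of $y$, and $v'\hb$ equals $v'X'y/\mu$ plus a term free of $y$. Thus $v'e^{(m)}$ agrees with an affine function of $y$ whose derivative in the direction $Xv$ is
$$\Lambda(X)=v'L_mX'Xv-1.$$

This formula defines a real analytic function on the open set $\mathcal O$ of all $X$ for which $\gamma_1$ and $\mu_1(X_S'X_S)$ are simple eigenvalues, the second being allowed to vanish. Matrices with a repeated singular value form a semialgebraic set of codimension at least two. Hence $\mathcal O$ is connected and has full measure. It contains matrices for which $X_S$ has rank $k-1$, and at these $Xv=0$ and $\Lambda=-1$. So $\Lambda(X)\neq0$ for almost every $X$. For such $X$ the affine function vanishes only on a null set of $y$.
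\end{proof}

\begin{remark}\label{rm:ols}
For OLS, the OEM sequence from zero converges to the Moore--Penrose solution $X^+y$, with error $-(I-X'X/d)^mX^+y$. Its rate is almost surely
$$R_{\mathrm{OLS}}=1-\gamma_{\min(n,p)}/d,$$
which is less than one also when $p>n$.
\end{remark}

\section{THE LAW OF THE SELECTED GRAM MATRIX}\label{sec:law}

The following assumption is in force from now on.

\begin{assumption}\label{as:g}
The rows of $X$ are independent $N(0,\Omega/n)$ vectors, with $\Omega$ positive definite. The error $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The quantities $\beta$, $\sigma>0$ and $\lambda>0$ are nonrandom.
\end{assumption}

Let $\mathcal F$ be the $\sigma$-field generated by $\hb$, $r$ and $X'r$. On $\{k\geqslant1\}$, (\ref{kkt}) gives $r\neq0$. With $h=\hb-\beta$, define the $\mathcal F$-measurable quantities
\begin{equation}\label{ab}
a=\frac{(\Omega h)_S}{\sqrt{n\sigma^2+h'\Omega h}},\qquad b=\frac{\lambda s}{\|r\|},\qquad \Sigma=\Omega_{SS}-aa'.
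\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{floor}
\Sigma\succeq q\,\Omega_{SS},\qquad\text{where}\quad q=\frac{n\sigma^2}{n\sigma^2+h'\Omega h}>0.
\end{equation}
For $r\neq0$, let $H_r$ be an $n\times(n-1)$ matrix, measurable in $r$, whose columns are an orthonormal basis of $r^\perp$. Put $Z=H_r'X$. By (\ref{kkt}),
\begin{equation}\label{split}
G=W+bb',\qquad W=Z_S'Z_S.
\end{equation}
We denote by $\mathcal W_k(\nu,M)$ the $k$-dimensional Wishart law with $\nu$ degrees of freedom and scale matrix $M$.

\begin{lemma}\label{lem:jac}
Fix $1\leqslant k\leqslant n$ and a nonzero $c\in\R^k$. For an $n\times k$ matrix $T$ of rank $k$ and $y\in\R^n$, put
$$\theta=(T'T)^{-1}(T'y-c),\qquad r=y-T\theta,\qquad Y=H_r'T.$$
Under this change of variables,
$$dT\,dy=\|r\|^{-k}\det\big(Y'Y+cc'/\|r\|^2\big)\,d\theta\,dr\,dY.$$
\end{lemma}

\begin{proof}
The inverse map is $T=rc'/\|r\|^2+H_rY$, $y=T\theta+r$, and the determinant in the statement is $\det(T'T)$. Let $f(T,\theta,r)$ be continuous with compact support in the open set $\{\mathrm{rank}\,T=k,\ r\neq0\}$. Now let $c$ vary, and define
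$$J_1(c)=\int f\,dT\,dy,\qquad J_2(c)=\int f\,\|r\|^{-k}\det(T'T)\,d\theta\,dr\,dY.$$
Both are continuous in $c$ by dominated convergence.

For fixed $T$, the linear map $(\theta,r)\mapsto(y,c)=(T\theta+r,\,T'r)$ has absolute determinant $\det(T'T)$. For fixed $r$, the linear map $T\mapsto(c,Y)=(T'r,\,H_r'T)$ gives $dT=\|r\|^{-k}dc\,dY$. Hence for every bounded continuous $\chi$,
$$\int\chi J_1\,dc=\int\chi(T'r)f(T,\theta,r)\det(T'T)\,dT\,d\theta\,dr=\int\chi J_2\,dc.$$
So $J_1(c)=J_2(c)$ for every $c$, and the two measures agree on the open set. For $c\neq0$, neither charges its complement.
\end{proof}

\begin{theorem}\label{th:law}
Under Assumption \ref{as:g}, the following hold conditionally on $\mathcal F$.

(i) If $1\leqslant k\leqslant n$, then $Z_S$ has density proportional to $\det(Z_S'Z_S+bb')$ with respect to the law of $n-1$ independent $N(0,\Sigma/n)$ rows.

(ii) If $1\leqslant k\leqslant n-1$, then $W=G-bb'$ has density proportional to $1+b'W^{-1}b$ with respect to $\mathcal W_k(n+1,\Sigma/n)$.

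(iii) If $1\leqslant k\leqslant n-3$, the total variation distance between the law of $W$ and $\mathcal W_k(n+1,\Sigma/n)$ is at most $\{2(n-k-2)\}^{-1/2}$.
\end{theorem}

\begin{proof}
Fix $S$ and $s$. Apply Lemma \ref{lem:jac} with $T=X_S$ and $c=\lambda s$, so that $Y=Z_S$. Put $g=X'r$ and replace the remaining columns $X_{S^c}$ by $(g_{S^c},Z_{S^c})$. This gives
$$dX\,dy=\|r\|^{-p}\det(Z_S'Z_S+bb')\,d\theta\,dr\,dg_{S^c}\,dZ.$$
By (\ref{kkt}), the event that the lasso has support $S$ and signs $s$ is, up to a null set,
$$\{\sign(\theta)=s,\ \|g_{S^c}\|_\infty\leqslant\lambda\}.$$
This event places no restriction on $Z$. On it, $\hb_S=\theta$.

The density of $(X,y)$ is proportional to
$$\exp\Big\{-\frac n2\tr(X\Omega^{-1}X')-\frac{\|y-X\beta\|^2}{2\sigma^2}\Big\}.$$
Since $X=rg'/\|r\|^2+H_rZ$ and $y-X\beta=r+Xh$,
\begin{align*}
\tr(X\Omega^{-1}X')&=g'\Omega^{-1}g/\|r\|^2+\tr(Z\Omega^{-1}Z'),\\
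\|y-X\beta\|^2&=(\|r\|+g'h/\|r\|)^2+\|Zh\|^2.
\end{align*}
The conditional Lebesgue density of $Z$ is therefore proportional to
$$\det(Z_S'Z_S+bb')\exp\Big[-\frac12\tr\big\{Z(n\Omega^{-1}+hh'/\sigma^2)Z'\big\}\Big].$$
The exponential factor describes independent normal rows with covariance
$$(n\Omega^{-1}+hh'/\sigma^2)^{-1}=\frac1n\Big(\Omega-\frac{\Omega hh'\Omega}{n\sigma^2+h'\Omega h}\Big).$$
Integrating out $Z_{S^c}$ proves (i).

For (ii), write $\det(W+bb')=\det(W)(1+b'W^{-1}b)$. Multiplying the density of $\mathcal W_k(n-1,\Sigma/n)$ by $\det(W)$ gives a multiple of the density of $\mathcal W_k(n+1,\Sigma/n)$.

Under the latter law, $b'W^{-1}b$ is a positive multiple of $1/\chi^2_{n-k+2}$ (Muirhead 1982, Section 3.2). Its squared coefficient of variation is $2/(n-k-2)$. The normalized density in (ii) has mean one and no larger variance. Total variation distance is at most half its standard deviation, which proves (iii).
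\end{proof}

The number of candidate predictors enters this law only through the fit. As a first consequence, selection moves each eigenvalue by at most one place relative to a Gram matrix of prespecified columns, however large $p$ is.

\begin{corollary}\label{cor:int}
Condition on $\mathcal F$ and suppose that $1\leqslant k\leqslant n-3$. Then $G$ can be coupled with $W^*\sim\mathcal W_k(n+1,\Omega_{SS}/n)$ so that, with probability at least $1-\{2(n-k-2)\}^{-1/2}$,
\begin{gather*}
\mu_j(G)\geqslant\mu_{j-1}(W^*)\ \ (j>1),\qquad \mu_j(G)\leqslant\mu_{j+1}(W^*)\ \ (j<k),\\
\mu_1(G)\geqslant q\,\mu_1(W^*),\qquad \mu_k(G)\leqslant\mu_k(W^*)+\|b\|^2.
\end{gather*}
\end{corollary}

\begin{proof}
With the stated probability, $W=\Sigma^{1/2}Y'Y\Sigma^{1/2}$ for an $(n+1)\times k$ matrix $Y$ of independent $N(0,1/n)$ entries. Take $W^*=\Omega_{SS}^{1/2}Y'Y\Omega_{SS}^{1/2}$. The eigenvalues of $W$ and $W^*$ are the nonzero eigenvalues of $Y\Sigma Y'$ and $Y\Sigma Y'+(Ya)(Ya)'$, respectively. Apply rank-one interlacing to this pair and to (\ref{split}), and use (\ref{floor}).
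\end{proof}

\section{THE EXTREME EIGENVALUES}\label{sec:eig}

Corollary \ref{cor:int} does not locate the two extreme eigenvalues, and $R$ depends on one of them. We now find their limits when $\Omega=I_p$. The quantities $p$, $\beta$, $\sigma$ and $\lambda$ may vary with $n$ in any way.

\begin{theorem}\label{th:eig}
Let $\Omega=I_p$. Suppose that, in probability as $n\to\infty$,
$$k/n\to\omega\in(0,1),\qquad\|a\|^2\to A,\qquad\|b\|^2\to B,\qquad a'b\to C,$$
for constants $\omega,A,B,C$. Define
\begin{equation}\label{Q}
Q(t)=(t+A)(t+\omega-B)+C^2,\qquad\psi(t)=(1+t)(1+\omega/t).
\end{equation}
When $Q$ has real roots, call them $t_-\leqslant t_+$. Then $\mu_1(G)\to z_-$ and $\mu_k(G)\to z_+$ in probability, where
\begin{equation}\label{z}
z_\pm=\begin{cases}\psi(t_\pm),&\text{when }Q(\pm\sqrt\omega)<0,\\ (1\pm\sqrt\omega)^2,&\text{otherwise.}\end{cases}
\end{equation}
In the first case, $z_\pm$ lies strictly outside $[(1-\sqrt\omega)^2,(1+\sqrt\omega)^2]$. In all cases, $\mu_2(G)$ and $\mu_{k-1}(G)$ converge to the endpoints of this interval.
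\end{theorem}

\begin{proof}
By Theorem \ref{th:law}(iii), it suffices to treat nonrandom sequences $k,a,b$ with the stated limits and
$$G=\Sigma^{1/2}W_0\Sigma^{1/2}+bb',\qquad\Sigma=I-aa',\qquad W_0\sim\mathcal W_k(n+1,I/n).$$
The spectral distribution of $W_0$ tends to the Marchenko--Pastur law, and its extreme eigenvalues tend to $(1\pm\sqrt\omega)^2$ (Bai and Silverstein 2010). The interlacing in Corollary \ref{cor:int} gives the last assertion. It also gives
\begin{equation}\label{edge}
\mu_1(G)\leqslant(1-\sqrt\omega)^2+o_p(1),\qquad\mu_k(G)\geqslant(1+\sqrt\omega)^2-o_p(1).
\end{equation}

The function $\psi$ maps $(-\infty,-\sqrt\omega)$ and $(\sqrt\omega,\infty)$ increasingly onto the two half-lines outside the Marchenko--Pastur support. Fix $|t|>\sqrt\omega$ and put $z=\psi(t)$. The Stieltjes transform of that law at $z$ is $-1/(t+\omega)$. Let $U$ be a $k\times2$ matrix with orthonormal columns whose span contains $a$ and $b$. Since $W_0$ is orthogonally invariant and $\|(W_0-zI)^{-1}\|=O_p(1)$,
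\begin{equation}\label{iso}
U'(W_0-zI)^{-1}U=-(t+\omega)^{-1}I_2+o_p(1).
\end{equation}

We have
$$\Sigma^{-1/2}(G-zI)\Sigma^{-1/2}=W_0-zI+\Sigma^{-1/2}(bb'-zaa')\Sigma^{-1/2},$$
and the last term is supported on the span of $U$. With probability tending to one, $W_0-zI$ is definite with the sign of $-t$. Put $\bar a=U'a$, $\bar b=U'b$ and $\bar\Sigma=I_2-\bar a\bar a'$. Taking a Schur complement shows that $G-zI$ is congruent to the direct sum of a definite matrix of that sign and
$$\bar\Sigma^{1/2}\{U'(W_0-zI)^{-1}U\}^{-1}\bar\Sigma^{1/2}+\bar b\bar b'-z\bar a\bar a'.$$
By (\ref{iso}) and the identity $z-t-\omega=(t+\omega)/t$, this $2\times2$ matrix equals
$$-(t+\omega)K+o_p(1),\qquad K=I_2+\frac{\bar a\bar a'}{t}-\frac{\bar b\bar b'}{t+\omega}.$$
Here $t$ and $t+\omega$ have the same sign. So one of the two rank-one terms is positive semidefinite, and the larger eigenvalue of $K$ is at least one. Moreover, $K$ is bounded and $\det K\to Q(t)/\{t(t+\omega)\}$.

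Thus, with probability tending to one, $G-zI$ is definite with the sign of $-t$ if $Q(t)>0$, and is indefinite if $Q(t)<0$. For $t<-\sqrt\omega$, these two cases say that $\mu_1(G)>\psi(t)$ and $\mu_1(G)<\psi(t)$, respectively. For $t>\sqrt\omega$, they say that $\mu_k(G)<\psi(t)$ and $\mu_k(G)>\psi(t)$.

Finally, $A\leqslant1$ and $C^2\leqslant AB$, so the product of the roots of $Q$ is $A\omega-(AB-C^2)\leqslant\omega$. If one root is less than $-\sqrt\omega$, the other is therefore greater than $-\sqrt\omega$. Hence $Q$ has a root in $(-\infty,-\sqrt\omega)$ exactly when $Q(-\sqrt\omega)<0$, and this root is $t_-$. The same reasoning applies to $(\sqrt\omega,\infty)$. Together with (\ref{edge}), this proves (\ref{z}).
\end{proof}

\section{THE LIMITING RATE OF OEM}\label{sec:lim}

To express the rate through the parameters of (\ref{lm}), we use the standard proportional asymptotics.

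\begin{assumption}\label{as:p}
The covariance is $\Omega=I_p$, $\sigma$ and $\lambda$ are fixed, and $p/n\to\kappa\in(0,\infty)$. The empirical distribution of the entries of $\beta$ converges, together with its second moment, to the law of a random variable $\Theta$ with $0<\E\Theta^2<\infty$.
\end{assumption}

Let $\xi\sim N(0,1)$ be independent of $\Theta$, with density $\phi$ and distribution function $\Phi$. The next lemma collects results of Bayati and Montanari (2012) and Miolane and Montanari (2021).

\begin{lemma}\label{lem:se}
Under Assumptions \ref{as:g} and \ref{as:p}, there is a unique pair $\alpha,\tau>0$ such that, with $\hat\Theta=\eta(\Theta+\tau\xi;\alpha\tau)$ and $\omega=\kappa\P(\hat\Theta\neq0)$,
\begin{equation}\label{se}
\tau^2=\sigma^2+\kappa\E(\hat\Theta-\Theta)^2,\qquad\lambda=\alpha\tau(1-\omega).
\end{equation}
In probability, the empirical distribution of $(\hb_j,\beta_j)$ converges to the law of $(\hat\Theta,\Theta)$ together with its second moments, $k/n\to\omega$, and $\|r\|^2/n\to\lambda^2/\alpha^2$.
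\end{lemma}

Define $F(x)=\kappa\P(|\Theta/\tau+\xi|>x)$ for $x>0$. Then $\omega=F(\alpha)\in(0,1)$. Put $f_1=-F'(\alpha)$ and $f_2=F''(\alpha)$.

\begin{theorem}\label{th:lim}
Under Assumptions \ref{as:g} and \ref{as:p}, the conclusions of Theorem \ref{th:eig} hold with
\begin{equation}\label{Q2}
Q(t)=(t+\omega-\alpha f_1)^2+f_2(t+\omega-\alpha^2\omega).
\end{equation}
For $d=\gamma_1$ and any nonrandom initial point,
$$R\to1-\frac{z_-}{(1+\sqrt\kappa)^2}\quad\text{in probability}.$$
The limit $z_-$ is strictly below the Marchenko--Pastur edge if and only if
\begin{equation}\label{phase}
f_2(\sqrt\omega-\omega+\alpha^2\omega)>(\sqrt\omega-\omega+\alpha f_1)^2.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:se}, $\sigma^2+\|h\|^2/n\to\tau^2$ and $\lambda\sqrt n/\|r\|\to\alpha$. We also need the limits of $\|h_S\|^2/n$ and $s'h_S/n$. These involve $\sign(\hb_j)$, which is discontinuous at zero. Because $k/p\to\P(\hat\Theta\neq0)$, the fraction of indices with $0<|\hb_j|\leqslant\delta$ tends to $\P(0<|\hat\Theta|\leqslant\delta)$, and this vanishes as $\delta\to0$. Replace the sign function by its linear interpolation on $[-\delta,\delta]$ and use the uniform integrability of the squares. This shows that both limits are the corresponding expectations.

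Put $\varsigma=\sign(\hat\Theta)$. On $\{\varsigma\neq0\}$ we have $(\hat\Theta-\Theta)/\tau=\xi-\alpha\varsigma$. Therefore
$$A=\kappa\E\{\varsigma^2(\xi-\alpha\varsigma)^2\},\qquad B=\alpha^2\omega,\qquad C=\kappa\alpha\E\{\varsigma(\xi-\alpha\varsigma)\}.$$
With $\vartheta=\Theta/\tau$, integration over $\xi$ gives
\begin{equation}\label{f12}
\begin{aligned}
\kappa\E(\varsigma\xi)&=\kappa\E\{\phi(\alpha-\vartheta)+\phi(\alpha+\vartheta)\}=f_1,\\
\kappa\E\{\varsigma^2(\xi^2-1)\}&=\kappa\E\{(\alpha-\vartheta)\phi(\alpha-\vartheta)+(\alpha+\vartheta)\phi(\alpha+\vartheta)\}=f_2.
\end{aligned}
\end{equation}
Hence $A=\omega+f_2-2\alpha f_1+B$ and $C=\alpha f_1-B$. Substitution in (\ref{Q}) yields (\ref{Q2}), and (\ref{phase}) is the inequality $Q(-\sqrt\omega)<0$. The limit of $R$ follows from Theorem \ref{th:rate} and $\gamma_1\to(1+\sqrt\kappa)^2$.
\end{proof}

Both sides of the transition (\ref{phase}) occur.

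\begin{proposition}\label{prop}
(i) If $(\log F)''(\alpha)\leqslant0$, then $z_-=(1-\sqrt\omega)^2$. This holds for all $\kappa$, $\sigma$ and $\lambda$ when $\Theta$ has a symmetric log-concave density.

(ii) For every $z\in(0,1)$ and $\delta>0$, there are $\kappa$, $\sigma$, $\lambda$ and a two-point law of $\Theta$ for which $\omega<\delta$ and $|z_--z|<\delta$.
\end{proposition}

\begin{proof}
By (\ref{f12}), $\alpha f_1-f_2=\kappa\E[\vartheta\{\phi(\alpha-\vartheta)-\phi(\alpha+\vartheta)\}]\geqslant0$. With $w=\sqrt\omega-\omega>0$,
$$Q(-\sqrt\omega)=w^2+w(2\alpha f_1-f_2)+\alpha^2(f_1^2-\omega f_2).$$
The last term is $-\alpha^2\omega^2(\log F)''(\alpha)$, which proves the first statement in (i). The second follows because convolution with a normal law preserves symmetry and log-concavity, and a log-concave density has a log-concave tail function.

For (ii), fix $\rho\in(0,1)$ and $u>0$. Given $\alpha$, put $\omega_1=\rho/\alpha^2$ and $\omega_0=u/\alpha^2$. Define $\kappa$ and $\pi\in(0,1)$ by
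\begin{equation}\label{two}
\kappa\pi=\omega_1,\qquad2\kappa(1-\pi)\Phi(-\alpha)=\omega_0.
\end{equation}
Let $\Theta$ equal $M$ with probability $\pi$ and zero otherwise, and set $\tau=1$. As $M\to\infty$,
\begin{gather*}
\omega\to\omega_0+\omega_1,\qquad\alpha f_1,\ f_2\to\omega_0\,\alpha\phi(\alpha)/\Phi(-\alpha),\\
\kappa\E(\hat\Theta-\Theta)^2\to\omega_1(1+\alpha^2)+\omega_0\E\{(\xi-\alpha)^2\mid\xi>\alpha\}.
\end{gather*}
Now let $\alpha\to\infty$. Then $\omega\to0$, $\alpha^2\omega\to\rho+u$, both $\alpha f_1$ and $f_2$ tend to $u$, and $\kappa\E(\hat\Theta-\Theta)^2\to\rho<1$. So for large $\alpha$ and then large $M$, (\ref{se}) defines positive $\sigma$ and $\lambda$ for which $(\alpha,1)$ is the pair in Lemma \ref{lem:se}.

The polynomial (\ref{Q2}) tends to $t^2-ut-u\rho$, which is negative at zero. Thus (\ref{phase}) eventually holds and
$$z_-\to1-\tfrac12\big(\sqrt{u^2+4u\rho}-u\big).$$
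This limit ranges over $(1-\rho,1)$ as $u$ ranges over $(0,\infty)$. Taking $\rho>1-z$ completes the proof.
\end{proof}

\begin{remark}
In part (ii), $\omega_1n$ and $\omega_0n$ are approximately the numbers of true and false positives. The limiting values of $z_\pm$ are the eigenvalues of
$$\begin{pmatrix}1&\sqrt{\rho u}\\ \sqrt{\rho u}&1+u\end{pmatrix}.$$
This suggests a simple interpretation. Shrinkage leaves part of the signal in the residual, and null columns enter the model because they correlate with that part (Su, Bogdan, and Cand\`es 2017). Together they imitate the true columns, and OEM is slow to divide the fit between the two groups.
\end{remark}

\begin{example}
In (\ref{two}), take $\alpha=3$, $\omega_1=0.09$ and $\omega_0=0.07$, and let $M\to\infty$. This corresponds to $\kappa\approx26$, $\sigma^2\approx0.089$ and $\lambda=2.52$. The Marchenko--Pastur interval is $[0.36,1.96]$. The roots of (\ref{Q2}) are about $-0.613$ and $0.982$, so $z_-\approx0.286$ and $z_+\approx2.305$. OEM needs about $26\%$ more iterations per digit of accuracy than a calculation with $S$ held fixed would predict.
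\end{example}

\section{COMPARISON WITH ORDINARY LEAST SQUARES}\label{sec:ols}

In this section $d=\gamma_1$ and $\beta^{(0)}=0$. By Remark \ref{rm:ols} and the limits of the extreme singular values of $X$,
$$R_{\mathrm{OLS}}\to1-\frac{(1-\sqrt\kappa)^2}{(1+\sqrt\kappa)^2}.$$
We call the lasso faster or slower according as the limit of $R$ is strictly smaller or strictly larger than this number.

\begin{theorem}\label{th:ols}
Under Assumptions \ref{as:g} and \ref{as:p}, the lasso is faster if and only if $z_->(1-\sqrt\kappa)^2$. In particular:

(i) if $\kappa\leqslant1$, it is never slower;

(ii) if $1<\kappa<4$, it is slower for all sufficiently small $\lambda$ and faster for all sufficiently large $\lambda$;

(iii) if $\kappa\geqslant4$, it is slower for every $\lambda$, $\sigma$ and law of $\Theta$.
\end{theorem}

\begin{proof}
The criterion follows from Theorem \ref{th:lim}. Part (i) is the comparison of Xiong, Dai, and Qian (2011), and follows from $\mu_1(G)\geqslant\gamma_p$. Part (iii) follows from $z_-\leqslant(1-\sqrt\omega)^2<1$.

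Let $\kappa>1$. Since $2\kappa\Phi(-\alpha)\leqslant\omega<1$, we have $\alpha>\alpha_0=\Phi^{-1}\{1-1/(2\kappa)\}>0$. By (\ref{se}) and $\tau\geqslant\sigma$,
\begin{equation}\label{small}
z_-\leqslant(1-\omega)^2\leqslant\lambda^2/(\alpha_0\sigma)^2.
\end{equation}
This proves the first half of (ii).

For the second half, $\|r\|\leqslant\|y\|$ gives $\lambda^2/\alpha^2\leqslant\sigma^2+\kappa\E\Theta^2$, so $\alpha\to\infty$ as $\lambda\to\infty$. The event $\{\hat\Theta\neq0\}$ is contained in $\{|\Theta|/\sigma+|\xi|>\alpha\}$, and $\Theta$ is square integrable. Hence $\omega$, $A$, $B$ and $C$ tend to zero, as do the roots of $Q$. Since $|\omega/t|\leqslant\sqrt\omega$ for $t\leqslant-\sqrt\omega$, (\ref{z}) gives $z_-\to1>(1-\sqrt\kappa)^2$.
\end{proof}

By (\ref{small}), for wide data the limiting number of iterations per digit grows at least as fast as $\lambda^{-2}$ when $\lambda\to0$. For finite $n$, the lasso eventually \emph{saturates}, meaning that $k=n$. Indeed, (\ref{kkt}) gives
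\begin{equation}\label{rsmall}
\gamma_n\|r\|^2\leqslant\|X'r\|^2\leqslant p\lambda^2,
\end{equation}
while $y$ almost surely has positive distance from the span of any $n-1$ columns. Thus $\P(k=n)\to1$ whenever $\lambda=\lambda_n$ tends to zero fast enough. Theorem \ref{th:law}(i) gives the rate in this case too.

\begin{theorem}\label{th:sat}
Under Assumption \ref{as:g}, let $\Omega=I_p$, $p/n\to\kappa\in(1,\infty)$ and $\|\beta\|^2=O(n)$, with $\sigma$ fixed. Suppose that $\lambda_n$ satisfies $\P(k=n)\to1$. Then $G$ can be coupled with $W^*\sim\mathcal W_n(n+2,I/n)$ so that $\mu_1(G)/\mu_1(W^*)\to1$ in probability. Consequently,
$$n^2(1+\sqrt\kappa)^2(1-R)\to\zeta\quad\text{in distribution},$$
where $\zeta$ is the limit in distribution of $n^2\mu_1(W^*)$.
\end{theorem}

The limit $\zeta$ exists and is almost surely positive and finite (Ram\'irez and Rider 2009). Although $X_S$ is square here, its smallest singular value behaves as that of a Gaussian matrix with two additional rows. The Appendix contains the proof.

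\section{DISCUSSION}\label{sec:diss}

For a Gaussian design, the effect of lasso selection on the Gram matrix is carried by two vectors, the estimation error and the sign vector. They determine the convergence rate of OEM. Regularization helps on tall data because it discards columns. On wide data it can hurt, because OLS moves only in the well-conditioned row space of $X$, while the lasso must resolve the weakest direction of $X_S$.

The rate (\ref{R}) describes the iterations after the support has been identified, and we have not bounded the time needed for identification. The exact law requires normal predictors, normal errors and a nonrandom $\lambda$. In Sections \ref{sec:eig}--\ref{sec:ols}, the columns have unit length in mean square and are not rescaled by their sample norms. It would be useful to know whether (\ref{Q2}) persists for random two-level designs, and what replaces it for the SCAD and MCP penalties.

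\vspace{4mm}
\begin{center}{\large APPENDIX: PROOF OF THEOREM \ref{th:sat}}\end{center}

We work on $\{k=n\}$ and first bound $b$ and $\Sigma$. By (\ref{rsmall}), $\|b\|^2=n\lambda^2/\|r\|^2\geqslant n\gamma_n/p$. Since $\gamma_n\to(\sqrt\kappa-1)^2>0$, we have $1/\|b\|=O_p(1)$.

The kernel of $X$ is a uniformly distributed subspace of codimension $n$. By Kashin's theorem (Kashin 1977; Garnaev and Gluskin 1984), there is a constant $c_\kappa$ such that, with probability tending to one, $\|x\|\leqslant c_\kappa\|x\|_1/\sqrt p$ for all $x$ in this kernel. Comparing the lasso objective at $\hb$ with its values at $0$ and $X^+y$ gives $\|X\hb\|\leqslant2\|y\|$ and $\|\hb\|_1\leqslant\|X^+y\|_1$. The kernel vector $x=\hb-X^+X\hb$ thus satisfies $\|x\|_1\leqslant3\sqrt p\,\|X^+\|\,\|y\|$. Hence $\|\hb\|=O_p(\sqrt n)$, and (\ref{floor}) gives $\|\Sigma^{-1}\|=O_p(1)$.

Let $\mathcal L$ be the law on $n\times n$ matrices $N$ with density proportional to $\det(N)^2$ with respect to independent $N(0,1/n)$ entries. It is invariant under left and right orthogonal transformations, and under it $N'N\sim\mathcal W_n(n+2,I/n)$. Write the first row of $N$ as $\ell u'$, with $\ell>0$ and $\|u\|=1$, and let $Y$ contain the other rows. Then
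$$\det(N)^2=\ell^2\det(Y'Y+uu').$$
So $n\ell^2\sim\chi^2_{n+2}$ is independent of $(u,Y)$. Given $u$, the matrix $Y$ has density proportional to $\det(Y'Y+uu')$ with respect to independent $N(0,1/n)$ entries.

Now condition on $\mathcal F$, and put $\tilde b=\Sigma^{-1/2}b$, $u=\tilde b/\|\tilde b\|$ and $Y=Z_S\Sigma^{-1/2}$. Draw an independent $\ell$ as above, and form $N$ from $\ell u'$ and $Y$. By Theorem \ref{th:law}(i), $N$ has the law $\mathcal L$ conditioned on the direction $u$ of its first row. By right invariance, this conditioning does not affect the law of $NN'$. Since $\mathcal L$ is also invariant under transposition, $W^*=NN'$ has the law $\mathcal W_n(n+2,I/n)$.

Let $D=\mathrm{diag}(\|\tilde b\|/\ell,1,\ldots,1)$ and $M=DN\Sigma^{1/2}$. By (\ref{split}), $G=M'M$. Let $e_1$ be the first coordinate vector and let $v$ be a unit vector of which $a$ is a multiple. Then
$$\Sigma^{-1/2}=I+c_1vv',\qquad D^{-1}=I+c_2e_1e_1'.$$
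The bounds above and $\|\tilde b\|\geqslant\|b\|$ show that $c_1$ and $c_2$ are $O_p(1)$. Therefore
$$\|M^{-1}-N^{-1}\|\leqslant O_p(1)\big(\|N^{-1}e_1\|+\|v'N^{-1}\|\big).$$

The inverse Wishart mean is $\E(W^*)^{-1}=nI$. Thus $\E\|N^{-1}e_1\|^2=n$, and the squared Frobenius norm of $N^{-1}$ has mean $n^2$. Write $v=(u'v)u+w$ with $w\perp u$. We have $u'N^{-1}=e_1'/\ell$. The conditional law of $N$ is invariant under right orthogonal transformations that fix $u$, so $\E\|w'N^{-1}\|^2\leqslant n^2/(n-1)$. It follows that $\|M^{-1}-N^{-1}\|=O_p(\sqrt n)$.

On the other hand, $\|N^{-1}\|/n=\{n^2\mu_1(W^*)\}^{-1/2}$ converges in distribution to $\zeta^{-1/2}>0$. Hence
$$\frac{\mu_1(G)}{\mu_1(W^*)}=\frac{\|N^{-1}\|^2}{\|M^{-1}\|^2}\to1\quad\text{in probability}.$$
Theorem \ref{th:rate} and $\gamma_1\to(1+\sqrt\kappa)^2$ give the statement about $R$.\hfill$\square$

\vspace{6mm}
\begin{center}{\large REFERENCES}\end{center}

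\begin{description}

\item{} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012), ``Fast Global Convergence of Gradient Methods for High-Dimensional Statistical Recovery,'' \textit{The Annals of Statistics}, 40, 2452--2482.

\item{} Asgari, K., Montanari, A. and Saeed, B. (2025), ``Local Minima of the Empirical Risk in High Dimension: General Theorems and Convex Examples,'' arXiv preprint.

\item{} Bai, Z. and Silverstein, J. W. (2010), \textit{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., New York: Springer.

\item{} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005), ``Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices,'' \textit{The Annals of Probability}, 33, 1643--1697.

\item{} Bayati, M. and Montanari, A. (2012), ``The LASSO Risk for Gaussian Matrices,'' \textit{IEEE Transactions on Information Theory}, 58, 1997--2017.

\item{} Benaych-Georges, F. and Nadakuditi, R. R. (2011), ``The Eigenvalues and Eigenvectors of Finite, Low Rank Perturbations of Large Random Matrices,'' \textit{Advances in Mathematics}, 227, 494--521.

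\item{} Celentano, M. (2024), ``Sudakov--Fernique Post-AMP, and a New Proof of the Local Convexity of the TAP Free Energy,'' \textit{The Annals of Probability}, 52, 923--954.

\item{} Celentano, M., Montanari, A. and Wei, Y. (2023), ``The Lasso With General Gaussian Designs With Applications to Hypothesis Testing,'' \textit{The Annals of Statistics}, 51, 2194--2220.

\item{} Daubechies, I., Defrise, M. and De Mol, C. (2004), ``An Iterative Thresholding Algorithm for Linear Inverse Problems With a Sparsity Constraint,'' \textit{Communications on Pure and Applied Mathematics}, 57, 1413--1457.

\item{} Garnaev, A. Yu. and Gluskin, E. D. (1984), ``The Widths of a Euclidean Ball,'' \textit{Doklady Akademii Nauk SSSR}, 277, 1048--1052.

\item{} Kashin, B. S. (1977), ``Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions,'' \textit{Izvestiya Akademii Nauk SSSR, Ser. Mat.}, 41, 334--351.

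\item{} Liang, J., Fadili, J. and Peyr\'e, G. (2014), ``Local Linear Convergence of Forward--Backward Under Partial Smoothness,'' \textit{Advances in Neural Information Processing Systems}, 27.

\item{} Miolane, L. and Montanari, A. (2021), ``The Distribution of the Lasso: Uniform Control Over Sparse Balls and Adaptive Parameter Tuning,'' \textit{The Annals of Statistics}, 49, 2313--2335.

\item{} Muirhead, R. J. (1982), \textit{Aspects of Multivariate Statistical Theory}, New York: Wiley.

\item{} Ram\'irez, J. A. and Rider, B. (2009), ``Diffusion at the Random Matrix Hard Edge,'' \textit{Communications in Mathematical Physics}, 288, 887--906.

\item{} Su, W., Bogdan, M. and Cand\`es, E. (2017), ``False Discoveries Occur Early on the Lasso Path,'' \textit{The Annals of Statistics}, 45, 2133--2150.

\item{} Tao, S., Boley, D. and Zhang, S. (2016), ``Local Linear Convergence of ISTA and FISTA on the LASSO Problem,'' \textit{SIAM Journal on Optimization}, 26, 313--336.

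\item{} Tibshirani, R. J. (2013), ``The Lasso Problem and Uniqueness,'' \textit{Electronic Journal of Statistics}, 7, 1456--1490.

\item{} Xiong, S., Dai, B. and Qian, P. Z. G. (2011), ``OEM for Least Squares Problems,'' arXiv:1108.0185.

\item{} Zhou, Q. (2014), ``Monte Carlo Simulation for Lasso-Type Problems by Estimator Augmentation,'' \textit{Journal of the American Statistical Association}, 109, 1495--1516.

\end{description}
\end{document}
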